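# Sharp Normal Approximation of Infinite Centered Random Forests – Application to Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayala, Scornet, Tillier and Wintenberger proved a Central Limit Theorem (CLT) for the Infinite Centered Random Forest (ICRF), for uniform covariates, small subsamples and well-populated leaves. We determine exactly when such a theorem holds. Let $n$ be the sample size, $k$ the tree depth, $d$ the dimension and $p$ the probability of the minority class, which may tend to zero. For every subsample size, and every covariate density bounded above and below, the ICRF is asymptotically normal if and only if $npk^{(d-1)/2}2^{-k}\to\infty$. The Kolmogorov distance to the normal law is at most a constant times the inverse square root of this quantity, and this order is exact when $p$ is small. We also compute the asymptotic variance in all regimes, which corrects the previously announced constant, and we characterize the hyperparameters for which the CLT can be centered at the regression function. As an application, we obtain the exact effect of rebalancing on the variance.

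## 1 Introduction

### 1.1 Motivation and context

Given a covariate $X\in[0,1]^d$ and a label $Y\in\{0,1\}$, we wish to estimate
$$\mu(x)=\mathbb P(Y=1\mid X=x)$$
and to quantify the error. In imbalanced problems $p=\mathbb P(Y=1)$ is small. Even a large sample may then contain few minority observations near $x$, so the accuracy of a Gaussian approximation cannot be taken for granted.

For random forests (Breiman, 2001), such approximations are usually derived by viewing the forest as a U-statistic and replacing it by its Hájek projection (Mentch and Hooker, 2016; Wager and Athey, 2018; Peng et al., 2022). Mayala, Scornet, Tillier and Wintenberger (2025), hereafter MSTW, made this approach explicit for the ICRF $\widehat\mu$ with depth $k$ and subsample size $s$. Write
$$\kappa=k^{(d-1)/2},\qquad \nu=n\kappa 2^{-k}.$$
Their main result (Theorem 2.4 there) is a CLT for $\sqrt\nu(\widehat\mu-\mathbb E\widehat\mu)$ when $X$ is uniform, $\mu$ is Lipschitz and
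$$k2^k\ll s\ll (n2^k/\kappa)^{1/2}.\tag{1}$$
This range excludes subsamples proportional to $n$ and trees with a bounded number of points per leaf, although both are common choices. The theorem also gives no error bound, and it keeps $p$ fixed. We remove these restrictions.

Section 2 defines the estimator and states the main theorems. Section 3 applies them to rebalanced forests. The proofs are in Appendices A to D.

### 1.2 Main contributions

We first prove a Berry–Esseen bound of order $(p\nu)^{-1/2}$ for all $1\le s\le n$ and all $k\ge1$. The condition $p\nu\to\infty$ is also necessary for asymptotic normality. When $p$ is below a constant, the bound is matched from below for every $(n,s,k)$ (Theorem 2.2).

We then give one formula for the asymptotic variance, valid in all regimes (Theorem 2.3). When $n\asymp s\asymp2^k$, every order of the Hoeffding decomposition contributes to it. The forest can then be asymptotically normal without being equivalent to its Hájek projection. In the range (1), the formula shows that the constant of MSTW has to be corrected.

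Next, we give conditions for centering the CLT at $\mu(x)$, which are necessary and sufficient for uniform covariates (Theorem 2.5). We deduce the exact variance of the importance sampling forest, for which only bounds were available (Corollary 3.1).

The upper bound comes from an inequality with an absolute constant, valid for every purely random forest and every covariate distribution (Theorem 2.6). All results concern forests with infinitely many trees.

### 1.3 Related Work

**Centered Random Forests.** The model is due to Breiman (2004), and its risk was studied by Biau (2012) and Klusowski (2021). Besides MSTW, the closest work is Neumeyer, Rabe and Trabs (2025), hereafter NRT. They construct confidence bands in regression with independent additive noise, for densities bounded above and below. Their pointwise CLT (Proposition 3.5 there) needs only two moments and allows $s\le cn$ with $c<1$. For the present forest it requires $s\gg\kappa2^k$, and it has no error bound.

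**Rates of normal approximation for forests.** The Berry–Esseen bounds of Peng et al. (2022) are informative when the linear projection dominates. Cattaneo et al. (2023) treat Mondrian forests. Shi et al. (2024) apply Stein's method to potential nearest neighbor estimators. To our knowledge, neither a necessary and sufficient condition nor an exact rate was known for centered forests.

**Stein's method on product spaces.** Lemma A.1 is a variant of known bounds and is not claimed as new. It combines a covariance identity based on the Hoeffding decomposition (see Decreusefond and Halconruy, 2019; Döbler, 2024) with the monotonicity argument of Shao and Zhang (2019). Estimating such bounds through second differences is an idea of Chatterjee (2008), Last et al. (2016) and Lachièze-Rey and Peccati (2017). Our contribution at this step is to show that, for forests, all the resulting terms are controlled by a single fourth moment.

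**Notation.** We write $[n]=\{1,\dots,n\}$ and $(j)_r=j(j-1)\cdots(j-r+1)$. The symbol $|A|$ denotes the volume of a box or the cardinality of a finite set. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\operatorname{sd}$ is the standard deviation. We write $a\asymp a'$ if $a/a'$ lies between two positive constants, and $a\sim a'$ if $a/a'\to1$.

## 2 Infinite Centered Random Forests (ICRF)

### 2.1 Preliminaries

Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)$. Fix $d\ge2$ and $x\in[0,1]^d$.

A centered tree of depth $k$ is grown from $[0,1]^d$ in $k$ rounds. In each round, every cell is halved along an independent, uniformly chosen coordinate, with a fixed convention for boundaries. Let $A$ be the leaf containing $x$, and let $\mathbb E_A$ denote expectation over the tree. For a subsample $S\subset[n]$, the tree predicts
$$T_A(Z_S)=\frac{\sum_{i\in S}Y_i\mathbf 1_A(X_i)}{\sum_{i\in S}\mathbf 1_A(X_i)},\qquad 0/0=0 .$$

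**Definition 2.1 (ICRF).** For $1\le s\le n$, the ICRF at $x$ is
$$\widehat\mu=\binom ns^{-1}\sum_{|S|=s}\mathbb E_A[T_A(Z_S)].\tag{2}$$

This is the estimator of MSTW. We study
$$\sigma^2=\operatorname{Var}(\widehat\mu),\qquad \mathcal D=\sup_{z\in\mathbb R}\Big|\mathbb P\Big(\frac{\widehat\mu-\mathbb E\widehat\mu}{\sigma}\le z\Big)-\Phi(z)\Big|.$$

### 2.2 Asymptotic normality of ICRF

The law of $(X,Y)$ may depend on $n$. We use two conditions, in which $b\in(0,1)$ is fixed.

**(A) Boundedness Condition.** $X$ has a density $f$. On $[0,1]^d$ we have $b\le f\le1/b$ and $\mu\le p/b$. Moreover, $\mu(u)(1-\mu(u))\ge bp>0$ whenever $\|u-x\|_\infty\le b$.

**(B) Continuity Condition.** The functions $f$ and $\mu/p$ are continuous at $x$, uniformly in $n$.

Both hold under the assumptions of MSTW in the nondegenerate case $0<\mu(x)<1$. They also hold for any sequence $p\in(0,1/2]$ if the two class-conditional densities are fixed, continuous and positive on the cube.

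**Theorem 2.2.** *Assume (A). There are $c,C,p_0>0$, depending only on $b$ and $d$, such that for all $1\le s\le n$ and $k\ge1$,*
$$\Phi\big(-C\sqrt{p\nu}\big)\le\mathcal D\le\frac{C}{\sqrt{p\nu}}=C\sqrt{\frac{2^k}{np\,k^{(d-1)/2}}}.\tag{3}$$
*If $p\le p_0$, then also*
$$\mathcal D\ge c\min\{1,(p\nu)^{-1/2}\}.\tag{4}$$
*In particular, for any sequences of subsample sizes, depths and laws satisfying (A),*
$$\frac{\widehat\mu-\mathbb E\widehat\mu}{\sigma}\xrightarrow{d}\mathcal N(0,1)\quad\Longleftrightarrow\quad \frac{np\,k^{(d-1)/2}}{2^k}\to\infty .$$

The proof is in Appendix B. The subsample size plays no role in the criterion. For fixed $p$, normality persists as long as $2^k=o(n(\log n)^{(d-1)/2})$. This includes trees in which almost every leaf is empty.

The subsample size does affect the variance. Put
$$q=s/n,\qquad m=nf(x)2^{-k},\qquad\lambda=qm .$$
Thus $m$ and $\lambda$ approximate the mean numbers of sample and subsample points in a leaf. With $\mathcal L_{d-1}$ the Legendre polynomial of degree $d-1$, define
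$$\gamma_d=\frac{d^{d/2}}{(4\pi)^{(d-1)/2}},\qquad \ell_r=\mathcal L_{d-1}\Big(\frac{2^r+1}{2^r-1}\Big),\qquad C^\star(d)=\gamma_d\,\mathcal L_{d-1}(3),$$
$$\tau_r=\frac{(q\lambda)^r}{r!}\bigg[r\mu(x)(1-\mu(x))\Big(\int_0^1u^{r-1}e^{-\lambda u}\,du\Big)^2+\mu(x)^2e^{-2\lambda}\bigg].$$

**Theorem 2.3.** *Assume (A) and (B), and let $k\to\infty$. For any sequence $1\le s\le n$,*
$$\sigma^2\sim\frac{\gamma_d}{\kappa}\sum_{r\ge1}\ell_r\tau_r.\tag{5}$$
*If in addition $\min(q^2m,1/m)\to0$, which holds when $s=o(n)$ or $\lambda\to\infty$, then*
$$\sigma^2\sim\frac{C^\star(d)}{\nu f(x)}\Big[\mu(x)(1-\mu(x))(1-e^{-\lambda})^2+\mu(x)^2\lambda^2e^{-2\lambda}\Big].\tag{6}$$

The proof is in Appendix C. It identifies the $r$-th term of (5) with the Hoeffding component of order $r$. When $n\asymp s\asymp2^k$ we have $\tau_2\asymp\tau_1$, so the Hájek projection misses a positive fraction of the variance.

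The two theorems immediately give the counterpart of the main result of MSTW.

**Corollary 2.4.** *Assume (A) and (B). If $k\to\infty$, $s2^{-k}\to\infty$ and $p\nu\to\infty$, then*
$$\sqrt{\frac{\nu f(x)}{\mu(x)(1-\mu(x))}}\,(\widehat\mu-\mathbb E\widehat\mu)\xrightarrow{d}\mathcal N(0,C^\star(d)).$$
*For fixed $p$, the condition $p\nu\to\infty$ follows from the others.*

The constant $C^\star(d)$ is not the constant $C(d)$ of MSTW. For instance, $C^\star(2)=3/\sqrt\pi\approx1.69$, while $C(2)=\sqrt2/(\sqrt\pi\log2)\approx1.15$. In dimension two, their argument and ours both reduce the constant to $\lim\sqrt k\,\mathbb E\,2^{-|K-L|}$, where $K$ and $L$ are independent $\operatorname{Bin}(k,1/2)$ variables. Since $\mathbb P(K-L=j)=4^{-k}\binom{2k}{k+j}\sim(\pi k)^{-1/2}$, this limit is $\pi^{-1/2}\sum_j2^{-|j|}=3/\sqrt\pi$. Proposition A.9 of MSTW replaces such a sum by an integral, although the summand varies on the scale of the mesh. Their rate $\sqrt\nu$ is unaffected.

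We now center the CLT at the regression function. Let $\underline f=\inf f$.

**Theorem 2.5.** *Let the law of $(X,Y)$ be fixed and let $k\to\infty$.*

*(i) Assume (A), (B), that $\mu$ is Lipschitz, and that*
$$\nu\to\infty,\qquad \nu\,(1-\underline f\,2^{-k})^{2s}\to0,\qquad \nu\Big(1-\frac1{2d}\Big)^{2k}\to0.\tag{7}$$
*Then*
$$\sqrt\nu\,(\widehat\mu-\mu(x))\xrightarrow{d}\mathcal N\Big(0,\;C^\star(d)\frac{\mu(x)(1-\mu(x))}{f(x)}\Big).\tag{8}$$

*(ii) Conversely, if $X$ is uniform and (8) holds for every Lipschitz $\mu$ with $0<\mu(x)<1$, then (7) holds.*

The proof is in Appendix D. The bias bound behind the last condition in (7) is the one used by MSTW and NRT.

For $s\asymp n^\alpha$ and $2^k\asymp n^\beta$, condition (7) is exactly
$$\frac{1}{1-2\log_2(1-1/(2d))}<\beta<\alpha\le1 .$$
In particular, the constraint $\beta>2\alpha-1$ of MSTW disappears. For uniform $X$ and $s=n$, the second condition in (7) holds once $n2^{-k}\ge a\log k$ with $a>(d-1)/4$. So a number of points per leaf of order $\log\log n$ is enough. Table 1 compares the ranges.

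| Result | Centering | Subsample size | Points per leaf $n2^{-k}$ |
|---|---|---|---|
| MSTW | mean or $\mu(x)$ | $k2^k\ll s\ll(n2^k/\kappa)^{1/2}$ | $\gg k^{(d+3)/2}$ |
| NRT (additive noise) | $\mu(x)$ | $2^k\max(\kappa,\log\nu)\ll s\le cn$ | $\gg k^{(d-1)/2}$ |
| Theorem 2.5 | $\mu(x)$ | $s2^{-k}-\frac12\log\nu\to\infty$ | down to order $\log k$ |
| Theorem 2.2 | mean | $1\le s\le n$ | $\gg k^{-(d-1)/2}$ (necessary) |

*Table 1: Ranges of the CLT for uniform $X$ and fixed $p$. Centering at $\mu(x)$ also requires undersmoothing.*

### 2.3 Extension to all purely random forests

Formula (2) makes sense for real labels, any covariate space, and any jointly measurable random set $A$ independent of the data. In this generality, put $P_A=\mathbb P(X\in A\mid A)$ and
$$\theta_A=\frac{1-(1-P_A)^s}{nP_A},\qquad w(u)=\mathbb E_A[\theta_A\mathbf 1_A(u)],$$
with $\theta_A=q$ if $P_A=0$. Let $v(u)=\operatorname{Var}(Y\mid X=u)$ and $\rho_a=\sup_u\mathbb E[|Y|^a\mid X=u]$.

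**Theorem 2.6.** *There is an absolute constant $C$ such that, whenever $\rho_4<\infty$ and $1\le s\le n$,*
$$n\,\mathbb E[v(X)w(X)^2]\le\sigma^2\le C\rho_2\,n\,\mathbb E[w(X)^2],\tag{9}$$
*and, if $\sigma>0$,*
$$\mathcal D\le\frac{C\sqrt{\rho_4\,n\,\mathbb E[w(X)^4]}}{\sigma^2}.\tag{10}$$

The proof is in Appendix A. Inequality (10) has the form of the fourth-moment Berry–Esseen bound for the independent sum $\sum_iw(X_i)Y_i$. It holds even when the forest is not close to such a sum.

## 3 ICRFs for imbalanced classification

### 3.1 Importance Sampling ICRF

Fix $p,p'\in(0,1)$ and class-conditional densities $f_0,f_1$ that are Lipschitz and positive on $[0,1]^d$. As in MSTW, a rebalanced sample consists of $n'\le n$ i.i.d. observations with the same class-conditional densities and with probability $p'$ for class 1. Let $\widehat\mu_{\rm RB}$ be the ICRF trained on it. Their debiased estimator is
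$$\widehat\mu_{\rm IS}=g_{\widehat p}(\widehat\mu_{\rm RB}),\qquad g_p(t)=\frac{p(1-p')t}{p'(1-p)(1-t)+p(1-p')t},\qquad\widehat p=\frac1n\sum_{i=1}^nY_i .$$
The rebalanced covariates are in general not uniform, which is why MSTW obtain only upper and lower bounds on the variance. Theorem 2.5 gives its value.

**Corollary 3.1.** *Let $k\to\infty$. Assume (7), with $\nu$ replaced by $\nu'=n'\kappa2^{-k}$ and $f$ by $p'f_1+(1-p')f_0$. Then*
$$\sqrt{\nu'}(\widehat\mu_{\rm IS}-\mu(x))\xrightarrow{d}\mathcal N\Big(0,\;C^\star(d)\frac{\mu(x)(1-\mu(x))}{f(x)}\Big[(1-\mu(x))\frac p{p'}+\mu(x)\frac{1-p}{1-p'}\Big]\Big).$$

The proof is in Appendix D.

### 3.2 Comparison of ICRF and Importance Sampling ICRF

At a common depth, the asymptotic variance of $\widehat\mu_{\rm IS}$ divided by that of $\widehat\mu$ in (8) equals
$$(1-\mu(x))\frac{np}{n'p'}+\mu(x)\frac{n(1-p)}{n'(1-p')}.$$
For $n'=n$, this is the exact value of the ratio that MSTW bound by $O(p)$ in their Theorem 3.5. Under undersampling, however, neither class grows: $n'p'\le np$ and $n'(1-p')\le n(1-p)$. The ratio is then at least one. In this model, the variance reduction therefore comes from additional independent minority observations. Wang (2020) found a similar phenomenon for logistic regression.

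## Appendix A. Proof of Theorem 2.6

In this appendix $C$ denotes absolute constants. Let $Z'$ be an independent copy of $Z=(Z_i)_{i\le n}$. For a function $F$ of the data, $F^{(j)}$ is obtained by replacing $Z_j$ with $Z_j'$, and $\Delta_jF=F^{(j)}-F$.

Let $F=\sum_{I\subset[n]}F_I$ be the Hoeffding decomposition. By orthogonality, for $i\ne j$,
$$\tfrac12\mathbb E[\Delta_iF\Delta_iG]=\sum_{I\ni i}\mathbb E[F_IG_I],\qquad \tfrac14\mathbb E(\Delta_i\Delta_jF)^2=\sum_{I\supset\{i,j\}}\mathbb EF_I^2.\tag{11}$$
Put $\widetilde F=\sum_{I\neq\emptyset}F_I/|I|$. Summing over $i$ gives the Efron–Stein inequality and a covariance identity:
$$\operatorname{Var}F\le\tfrac12\sum_i\mathbb E(\Delta_iF)^2,\qquad\operatorname{Cov}(F,G)=\tfrac12\sum_i\mathbb E[\Delta_i\widetilde F\,\Delta_iG].\tag{12}$$
Define
$$\Gamma_1(F)=\sum_i\mathbb E[\Delta_iF\,\Delta_i\widetilde F\mid Z],\qquad\Gamma_2(F)=\sum_i\mathbb E\big[\Delta_iF\,|\Delta_i\widetilde F|\;\big|\;Z\big].$$
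Then $\mathbb E\Gamma_1(F)=2\operatorname{Var}F$. Exchanging $Z_i$ and $Z_i'$ shows that $\mathbb E\Gamma_2(F)=0$.

### A.1 Preliminary results

**Lemma A.1 (Stein bound).** *If $F\in L^4$ has mean $0$ and variance $1$, then*
$$\sup_z|\mathbb P(F\le z)-\Phi(z)|\le\tfrac12\operatorname{sd}\Gamma_1(F)+2\operatorname{sd}\Gamma_2(F).$$

*Proof.* Let $g$ be the bounded solution of $g'(y)=yg(y)+\mathbf 1\{y\le z\}-\Phi(z)$. It satisfies $|g'|\le1$, and $yg(y)$ is nondecreasing and bounded by $1$ in absolute value (Chen et al., 2011, Lemma 2.3). By (12),
$$\mathbb P(F\le z)-\Phi(z)=\mathbb E\big[g'(F)(1-\tfrac12\Gamma_1(F))\big]-\frac12\sum_i\mathbb E\Big[\Delta_i\widetilde F\int_0^{\Delta_iF}\big(g'(F+t)-g'(F)\big)dt\Big].$$
The first term is at most $\frac12\operatorname{sd}\Gamma_1(F)$ in absolute value.

Up to an additive constant, $g'$ is the difference of two nondecreasing functions $h$ with $|h|\le1$. Each of them satisfies $|\int_0^{\Delta_iF}(h(F+t)-h(F))dt|\le\Delta_iF\,(h(F^{(i)})-h(F))$. Its contribution to the second term is therefore bounded by
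$$\frac12\sum_i\mathbb E\big[|\Delta_i\widetilde F|\,\Delta_iF\,(h(F^{(i)})-h(F))\big]=-\mathbb E[\Gamma_2(F)h(F)]\le\operatorname{sd}\Gamma_2(F),$$
where the equality follows by exchanging $Z_i$ and $Z_i'$. ∎

Write $\widehat\mu=\sum_iW_iY_i$, where the weights $W_i\ge0$ depend only on the covariates. Since $\mathbb E(1+\operatorname{Bin}(s-1,P))^{-1}=(1-(1-P)^s)/(sP)$, we have
$$\mathbb E[W_i\mid X_i]=w(X_i).\tag{13}$$
Moreover, $(1-e^{-1})\min(1,sP)\le1-(1-P)^s\le\min(1,sP)$, so
$$\theta_A\le\min\{q,1/(nP_A)\}\le2\theta_A.\tag{14}$$
Set $B(u,u')=\mathbb E_A[\theta_A^2\mathbf 1_A(u)\mathbf 1_A(u')]$, and
$$w_i=w(X_i)+w(X_i'),\qquad B_{ij}=\sum_{u\in(X_i,X_i')}\ \sum_{u'\in(X_j,X_j')}B(u,u').$$
Because $\theta_A\le1$ and $nP_A\theta_A\le1$, for $i\ne j$ we have
$$B_{ij}\le2w_i,\qquad n\,\mathbb E[B_{ij}\mid X_i,X_i']\le2w_i.\tag{15}$$
For $J\subset[n]$, let $\|\cdot\|_{a,J}$ be the $L^a$ norm conditional on $(X_l,X'_l)_{l\in J}$. In the next two lemmas $i\ne j$, and $J$ is any set of at most three indices containing those that appear in the bound.

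**Lemma A.2 (Differences of the forest).** *Let $F=\widehat\mu$ and $a\in\{2,3,4\}$. For $H\in\{F,\widetilde F\}$,*
$$\|\Delta_iH\|_{a,J}\le C\rho_a^{1/a}w_i,\qquad\|\Delta_j\Delta_iH\|_{a,J}\le C\rho_a^{1/a}B_{ij}.$$
*Moreover, $\|W_i\|_{6,J}\le Cw(X_i)$ and $\|\Delta_jW_i\|_{4,J}\le CB_{ij}$.*

*Proof.* **Averaging over subsamples.** Let $S$ be a uniform subset of $[n]$ of size $s$. For $1\le r\le l\le n$, put
$$\psi_r(l)=\mathbb E\Big[\frac{\mathbf 1\{[r]\subset S\}}{(|S\cap[l]|)_r}\Big]=\frac{\mathbb P(|S\cap[l]|\ge r)}{(l)_r},$$
and put $\psi_r(l)=0$ for $l<r$. The two expressions give $\psi_r(l)\le\min\{q^r,1/(l)_r\}$. The identity $1/(h)_r-1/(h+1)_r=r/(h+1)_{r+1}$ and exchangeability give
$$\psi_r(l)-\psi_r(l+1)=r\,\psi_{r+1}(l+1),\qquad r\le l<n.\tag{16}$$
Fix $A$. If it contains $N$ sample points whose labels sum to $M$, then the average of $T_A(Z_S)$ over $S$ is $M\psi_1(N)$.

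**Differences for a fixed leaf.** Compute $M$ and $N$ without observation $i$. By (16), inserting a point $(u,y)$ changes $M\psi_1(N)$ by
$$\mathbf 1_A(u)\{y\psi_1(N+1)-M\psi_2(N+1)\}.$$
The difference $\Delta_i$ is a signed sum of two such terms, with $(u,y)=Z_i$ or $Z_i'$. Similarly, with $M$ and $N$ computed without observations $i$ and $j$, the difference $\Delta_j\Delta_i$ is a signed sum of four terms
$$\mathbf 1_A(u)\mathbf 1_A(u')\{2M\psi_3(N+2)-(y+y')\psi_2(N+2)\}.$$
With $\omega=\min\{q,1/(N+1)\}$, we have
$$\psi_1(N+1)\le\omega,\quad\psi_2(N+1)\le2\omega^2,\quad\psi_2(N+2)\le\omega^2,\quad\psi_3(N+2)\le2\omega^3 .$$
Given all the covariates, the $L^a$ norms of $y$ and $y'$ are at most $\rho_a^{1/a}$, and that of $M$ is at most $N\rho_a^{1/a}$. Since $N\omega\le1$, the two expressions in braces have conditional norms at most $3\rho_a^{1/a}\omega$ and $6\rho_a^{1/a}\omega^2$.

**Moments of $\omega$.** We have $N\ge N_0:=\sum_{l\notin J}\mathbf 1_A(X_l)$. This variable is $\operatorname{Bin}(n-|J|,P_A)$ and is independent of $(X_l,X_l')_{l\in J}$. Furthermore,
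$$\mathbb E(N_0+1)^{-r}\le\mathbb E\frac{r!}{(N_0+1)\cdots(N_0+r)}\le\frac{r!}{((n-|J|+1)P_A)^r}\le\frac{3^r\,r!}{(nP_A)^r}.$$
By (14), $\|\omega\|_{8,J}\le C\theta_A$. Minkowski's inequality with respect to $\mathbb E_A$ now gives the bounds for $F$.

It also gives the bounds for the weights. Indeed, with $N$ computed without $i$ in the first formula and without $i,j$ in the second,
$$W_i=\mathbb E_A[\mathbf 1_A(X_i)\psi_1(N+1)],\qquad\Delta_jW_i=\mathbb E_A\big[\mathbf 1_A(X_i)(\mathbf 1_A(X_j)-\mathbf 1_A(X_j'))\psi_2(N+2)\big].$$

**Passing to $\widetilde F$.** We use a Mehler-type representation. Draw $t$ uniformly in $[0,1]$, and form $R\subset[n]\setminus\{i\}$ by keeping each index independently with probability $t$. If $i\in I$, then $\mathbb P(I\setminus\{i\}\subset R)=1/|I|$. Hence
$$\Delta_i\widetilde F=\mathbb E_R\,\mathbb E[\Delta_iF\mid Z_i,Z_i',Z_R],$$
$$\Delta_j\Delta_i\widetilde F=\mathbb E_R\big[\mathbf 1\{j\in R\}\,\mathbb E[\Delta_j\Delta_iF\mid Z_i,Z_i',Z_j',Z_R]\big].$$
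For fixed $R$, let $J'=J\cap(R\cup\{i\})$. By Jensen's inequality and independence, the $\|\cdot\|_{a,J}$ norms of the inner conditional expectations are at most $\|\Delta_iF\|_{a,J'}$ and $\|\Delta_j\Delta_iF\|_{a,J'}$. The bounds for $F$ apply to these, and averaging over $R$ ends the proof. ∎

**Lemma A.3 (Reduction to a fourth moment).** *Let each $Q_i$ be a function of $(Z,Z_i')$ such that $\|Q_i\|_{2,J}\le\beta w_i^2$ and $\|\Delta_jQ_i\|_{2,J}\le\beta w_iB_{ij}$. Then*
$$\operatorname{Var}\Big(\sum_i\mathbb E[Q_i\mid Z]\Big)\le C\beta^2n\,\mathbb E[w(X)^4].$$

*Proof.* By the Efron–Stein and Jensen inequalities, the variance is at most
$$C\sum_j\mathbb EQ_j^2+C\sum_j\mathbb E\Big(\sum_{i\ne j}\Delta_jQ_i\Big)^2 .$$
Expand the square and apply the conditional Cauchy–Schwarz inequality, with $J$ the set of indices in each term. This gives the bound
$$C\beta^2\big(n\,\mathbb Ew_1^4+n^2\,\mathbb E[w_2^2B_{12}^2]+n^3\,\mathbb E[w_2w_3B_{12}B_{13}]\big).$$
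By (15),
$$n^2\,\mathbb E[w_2^2B_{12}^2]\le2n^2\,\mathbb E[w_2^3B_{12}]\le4n\,\mathbb Ew_2^4 .$$
For the last term, use $w_2w_3\le(w_2^2+w_3^2)/2$, then (15), then $w_1w_2^2\le(w_1^3+2w_2^3)/3$. By symmetry,
$$n^3\,\mathbb E[w_2w_3B_{12}B_{13}]\le n^3\,\mathbb E[w_2^2B_{12}B_{13}]\le2n^2\,\mathbb E[w_1w_2^2B_{12}]\le2n^2\,\mathbb E[w_2^3B_{12}]\le4n\,\mathbb Ew_2^4.$$
Finally, $\mathbb Ew_1^4\le16\,\mathbb E[w(X)^4]$. ∎

### A.2 Proof of Theorem 2.6

Conditioning on the covariates gives $\sigma^2\ge n\,\mathbb E[v(X_1)W_1^2]$. With (13) and Jensen's inequality, this proves the lower bound in (9). The upper bound follows from (12) and Lemma A.2.

Let $F=\widehat\mu$ and $Q_i=\Delta_iF\,\phi(\Delta_i\widetilde F)$, where $\phi$ is the identity or the absolute value. Then
$$|\Delta_jQ_i|\le|\Delta_j\Delta_iF|\,|\Delta_i\widetilde F|+|(\Delta_iF)^{(j)}|\,|\Delta_j\Delta_i\widetilde F|.$$
Exchanging $Z_j$ and $Z_j'$ shows that $(\Delta_iF)^{(j)}$ obeys the same conditional bound as $\Delta_iF$. By Lemma A.2 and Hölder's inequality, Lemma A.3 applies with $\beta=C\rho_4^{1/2}$. Thus
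$$\operatorname{Var}\Gamma_l(\widehat\mu)\le C\rho_4\,n\,\mathbb E[w(X)^4],\qquad l=1,2.\tag{17}$$
Since $\Gamma_l((\widehat\mu-\mathbb E\widehat\mu)/\sigma)=\Gamma_l(\widehat\mu)/\sigma^2$, Lemma A.1 gives (10). ∎

## Appendix B. Proof of Theorem 2.2

From now on the forest is centered and the labels are binary, so $v=\mu(1-\mu)$ and $\rho_a\le p/b$. Constants may depend on $b$ and $d$. Put $\theta=\min(q,1/m)$.

### B.1 Preliminary results

Let $\mathbf K$ be the vector of the numbers of cuts along each coordinate on the path to $x$. It is multinomial with parameters $k$ and $(1/d,\dots,1/d)$. Let $\mathbf L$ be an independent copy, and let $\pi_{\mathbf k}=\mathbb P(\mathbf K=\mathbf k)$.

When $\mathbf K=\mathbf k$, the leaf is the dyadic box $A_{\mathbf k}\ni x$ with sides $2^{-k_j}$. The dyadic intervals containing a given point are nested, so
$$|A_{\mathbf k}\cap A_{\mathbf l}|=2^{-\sum_j\max(k_j,l_j)}=2^{-k}\,2^{-\|\mathbf k-\mathbf l\|_1/2}.\tag{18}$$
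This identity also underlies the analyses of Klusowski (2021) and MSTW. Let $\mathcal Z=\{z\in\mathbb Z^d:\sum_jz_j=0\}$.

**Lemma B.1 (Split counts).** *We have $\max_{\mathbf k}\pi_{\mathbf k}\le C/\kappa$. For each $z\in\mathcal Z$, $\kappa\,\mathbb P(\mathbf K-\mathbf L=z)\to\gamma_d$ as $k\to\infty$.*

*Proof.* We use the lattice local limit theorem (Bhattacharya and Rao, 1976, §22). Let $S_k$ be a sum of $k$ bounded i.i.d. vectors of $\mathbb Z^{d-1}$, with covariance $\Sigma$, whose support contains $0$ and the canonical basis. The theorem states that
$$\kappa\,\mathbb P(S_k=y)-\varphi_\Sigma\big((y-\mathbb ES_k)/\sqrt k\big)\to0$$
uniformly in $y\in\mathbb Z^{d-1}$, where $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

Apply it to the first $d-1$ coordinates of $\mathbf K$ and of $\mathbf K-\mathbf L$. The covariances are $\Sigma=d^{-1}I-d^{-2}\mathbf 1\mathbf 1^\top$ and $2\Sigma$. Since $\det\Sigma=d^{-d}$, we have $\varphi_{2\Sigma}(0)=\gamma_d$. ∎

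**Lemma B.2 (Moments of the weights).** *Under (A),*
$$n\,\mathbb E[w(X)^r]\le C\theta^rm\kappa^{1-r}\quad(r=1,\dots,6),\qquad n\,\mathbb E[v(X)w(X)^r]\ge cp\,\theta^rm\kappa^{1-r}\quad(r=2,3).$$

*Proof.* By (14) and (A), $\theta_A\asymp\theta$ for every leaf. Hence $w\asymp\theta\chi$, where $\chi=\sum_{\mathbf k}\pi_{\mathbf k}\mathbf 1_{A_{\mathbf k}}$. By (18),
$$|A_{\mathbf k_1}\cap\dots\cap A_{\mathbf k_r}|\le2^{-k}\prod_{j=2}^r2^{-\|\mathbf k_j-\mathbf k_1\|_1/(2r)}.$$
Therefore
$$\int\chi^r\le2^{-k}\Big(\max_{\mathbf k}\pi_{\mathbf k}\sum_{z\in\mathcal Z}2^{-\|z\|_1/(2r)}\Big)^{r-1}\le C2^{-k}\kappa^{1-r},\tag{19}$$
which gives the upper bound.

Let $U=\{u\in[0,1]^d:\|u-x\|_\infty\le b\}$. Contracting $A_{\mathbf k}$ towards $x$ by the factor $b$ shows that $|A_{\mathbf k}\cap U|\ge b^d2^{-k}$. Thus
$$\int_U\chi^r\ge b^d2^{-k}\sum_{\mathbf k}\pi_{\mathbf k}^r\ge b^d2^{-k}\Big(\sum_{\mathbf k}\pi_{\mathbf k}^2\Big)^{r-1}\ge c2^{-k}\kappa^{1-r},$$
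by Jensen's inequality and Lemma B.1 with $z=0$. Since $vf\ge b^2p$ on $U$, the lower bound follows. ∎

### B.2 Proof of (3)

By (9) and Lemma B.2,
$$\sigma^2\asymp p\,\theta^2m/\kappa.\tag{20}$$
Put $\delta=(p\nu)^{-1/2}$. Then $\theta/(\kappa\sigma)\asymp\delta$, and Lemma B.2 becomes
$$n\,\mathbb E[w(X)^r]\le Cp^{-1}\delta^{r-2}\sigma^r\quad(r=1,\dots,6),\qquad n\,\mathbb E[v(X)w(X)^3]\ge c\,\delta\sigma^3.\tag{21}$$
Taking $r=4$ and using (10) gives $\mathcal D\le C\delta$.

Taking $r=1$ gives $\mathbb E\widehat\mu=n\,\mathbb E[w(X)\mu(X)]\le C\sigma/\delta$. Since $\widehat\mu\ge0$, the standardized forest never falls below $-C/\delta$. Hence $\mathcal D\ge\Phi(-C/\delta)$.

This proves (3). The criterion for asymptotic normality follows, because convergence in law to $\mathcal N(0,1)$ is equivalent to $\mathcal D\to0$. ∎

### B.3 Proof of (4)

We show that the skewness of the labels produces an error of order $\delta$, which the randomness of the covariates cannot cancel. Assume for now that $\delta\le1$ and $p\le b/4$, so that $\mu\le1/4$. Let $\mathbf X=(X_i)_{i\le n}$ and write
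$$F=\frac{\widehat\mu-\mathbb E\widehat\mu}\sigma=G+\sum_i\zeta_i,\qquad G=\mathbb E[F\mid\mathbf X],\qquad\zeta_i=\frac{W_i(Y_i-\mu(X_i))}\sigma .$$
Given $\mathbf X$, the $\zeta_i$ are independent and centered. Put $\Lambda_r=\sum_i\mathbb E[\zeta_i^r\mid\mathbf X]$ and $a=\mathbb E\Lambda_2\in[0,1]$.

**Step 1: conditional moments.** We have $\Lambda_3=\sigma^{-3}\sum_iW_i^3v(X_i)(1-2\mu(X_i))$. By (13), Jensen's inequality, Lemma A.2 and (21),
$$\mathbb E\Lambda_3\ge c\delta,\qquad\mathbb E\Lambda_4\le C\delta^2,$$
$$\mathbb E\Lambda_3^2\le Cp^2\sigma^{-6}\Big(n\,\mathbb E[w(X)^6]+\big(n\,\mathbb E[w(X)^3]\big)^2\Big)\le C\delta^2 .$$
The variables $Q_i=W_i^2v(X_i)/\sigma^2$ satisfy $|\Delta_jQ_i|\le Cp\,\sigma^{-2}|\Delta_jW_i|(W_i+W_i^{(j)})$. Lemmas A.2 and A.3, with $\beta=Cp/\sigma^2$, therefore give
$$\operatorname{Var}\Lambda_2\le Cp\,\delta^2.$$

**Step 2: the covariate term.** Up to centering, $G$ is the forest trained on the labels $\mu(X_i)/\sigma$, which are bounded by $Cp/\sigma$. So (9), (17), Lemma A.2 and (21) give
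$$\mathbb EG^2\le Cp,\qquad\operatorname{Var}\Gamma_1(G)\le Cp^3\delta^2,\qquad\sum_i\mathbb E\big[|\Delta_i\widetilde G|(\Delta_iG)^2\big]\le Cp^2\delta .$$
Let $y(t)=\mathbb E\sin(tG)$. By (12) and Taylor's formula,
$$y'(t)=\mathbb E[G\cos(tG)]=-\tfrac t2\,\mathbb E[\Gamma_1(G)\sin(tG)]+O(t^2p^2\delta)=-t\,\mathbb E[G^2]\,y(t)+O\big((|t|+t^2)p^{3/2}\delta\big).$$
Since $y(0)=0$, solving this linear equation gives $|y(t)|\le C(t^2+|t|^3)p^{3/2}\delta$.

**Step 3: the label term.** Every centered variable $\zeta\in L^4$ satisfies
$$\big|\mathbb Ee^{\mathrm it\zeta}-\exp\big(-t^2\mathbb E\zeta^2/2-\mathrm it^3\mathbb E\zeta^3/6\big)\big|\le2t^4\mathbb E\zeta^4 .$$
This is trivial if $t^4\mathbb E\zeta^4\ge1$, and otherwise follows by Taylor expansion of both terms. Both terms have modulus at most one, so the errors add up when we take products. Therefore
$$\mathbb E\sin(tF)=\mathbb E\big[e^{-t^2\Lambda_2/2}\sin(tG-t^3\Lambda_3/6)\big]+O(t^4\delta^2).$$
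Expand the sine to first order around $tG$. As $\Lambda_3^2\le\Lambda_2\Lambda_4$, the remainder is at most $e^{-t^2\Lambda_2/2}t^6\Lambda_3^2\le t^4\Lambda_4$. Hence
$$\mathbb E\sin(tF)=\mathbb E\big[e^{-t^2\Lambda_2/2}\sin(tG)\big]-\frac{t^3}6\,\mathbb E\big[\Lambda_3e^{-t^2\Lambda_2/2}\cos(tG)\big]+O(t^4\delta^2).$$
The first expectation on the right is bounded by $|y(t)|+|t|^3\|G\|_2\operatorname{sd}\Lambda_2$. The second differs from $e^{-at^2/2}\mathbb E\Lambda_3$ by at most $\|\Lambda_3\|_2(t^2\operatorname{sd}\Lambda_2+|t|\,\|G\|_2)$. Steps 1 and 2 now give, uniformly in $t\in\mathbb R$,
$$\mathbb E\sin(tF)=-\frac{t^3}6e^{-at^2/2}\,\mathbb E\Lambda_3+O\big((1+|t|^5)(\sqrt p+\delta)\delta\big).\tag{22}$$

**Step 4: conclusion.** Let $h(z)=ze^{-z^2/2}=\int t\sin(tz)\varphi(t)\,dt$. Integrating (22) against $t\varphi(t)$ gives
$$\mathbb Eh(F)=-\tfrac12(1+a)^{-5/2}\,\mathbb E\Lambda_3+O\big((\sqrt p+\delta)\delta\big).$$
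Thus there are $p_0,\delta_0>0$ such that $|\mathbb Eh(F)|\ge c\delta$ whenever $p\le p_0$ and $\delta\le\delta_0$. Since $\int h\varphi=0$, integration by parts gives $|\mathbb Eh(F)|\le\mathcal D\int|h'|\le3\mathcal D$. This proves (4) when $\delta\le\delta_0$. When $\delta>\delta_0$, (3) gives $\mathcal D\ge\Phi(-C/\delta_0)>0$. ∎

## Appendix C. Proof of Theorem 2.3

Put $\varepsilon=\theta^2m=\min(q^2m,1/m)=q\lambda\min(1,\lambda^{-2})$, so that $\varepsilon\le1$. Let $V_r=\sum_{|I|=r}\mathbb E\widehat\mu_I^{\,2}$. Then $\sigma^2=\sum_{r\ge1}V_r$, and $\kappa\sigma^2\asymp p\varepsilon$ by (20).

### C.1 Preliminary results

The first lemma gives the classical growth series of the lattice $\mathcal Z$ (see Conway and Sloane, 1997).

**Lemma C.1 (Lattice sum).** *For $0<t<1$, $\sum_{z\in\mathcal Z}t^{\|z\|_1/2}=\mathcal L_{d-1}\big(\frac{1+t}{1-t}\big)$. In particular, $1\le\ell_r\le\ell_1$.*

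*Proof.* Let $y=(1+t)/(1-t)$. The Poisson kernel formula reads
$$\sum_{j\in\mathbb Z}t^{|j|/2}e^{\mathrm ij\phi}=\big(y-\sqrt{y^2-1}\cos\phi\big)^{-1}.$$
The required sum is the constant Fourier coefficient of the $d$-th power of this function, namely $\pi^{-1}\int_0^\pi(y-\sqrt{y^2-1}\cos\phi)^{-d}\,d\phi$. This is Laplace's second integral for $\mathcal L_{d-1}(y)$. ∎

**Lemma C.2 (Higher orders).** *Under (A), $\sum_{r\ge2}(r-1)(\kappa V_r+\tau_r)\le Cp\,\varepsilon^2$.*

*Proof.* By (19),
$$\mathbb E[B(X_1,X_2)^2]\le C\theta^4\sum_{\mathbf k,\mathbf l}\pi_{\mathbf k}\pi_{\mathbf l}|A_{\mathbf k}\cap A_{\mathbf l}|^2\le C\theta^42^{-k}\int\chi^2\le C\theta^44^{-k}/\kappa .$$
By (11) and Lemma A.2, it follows that
$$\sum_rr(r-1)V_r\le Cp\,n^2\,\mathbb E[B(X_1,X_2)^2]\le Cp\,\varepsilon^2/\kappa .$$
For the $\tau_r$, sum the exponential series and use $quu'\le(u+u')/2$:
$$\sum_{r\ge2}(r-1)\tau_r\le Cp(q\lambda)^2\Big[\int_0^1\!\!\int_0^1uu'e^{q\lambda uu'-\lambda(u+u')}du\,du'+e^{-\lambda}\Big]\le Cp(q\lambda)^2\min(1,\lambda^{-4}).$$
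The right-hand side equals $Cp\,\varepsilon^2$. ∎

### C.2 Equivalent of $V_r$

**Proposition C.3.** *Under the assumptions of Theorem 2.3, $\kappa V_r=\gamma_d\ell_r\tau_r+o(p\varepsilon)$ for every fixed $r\ge1$.*

*Proof.* Constants may here depend on $r$. If $s$ is bounded, then $\varepsilon\le\lambda\to0$, and Lemma C.2 settles the case $r\ge2$. Passing to subsequences, we may thus assume that $r=1$ or $s\to\infty$. In both cases $(s)_r/(n)_r\sim q^r$ and $\binom nr\sim n^r/r!$.

**Step 1: the Hoeffding components.** For a leaf $A$, put
$$\mu_A=\mathbb E[Y\mid X\in A],\qquad\xi_i=\mathbf 1_A(X_i)-P_A,\qquad\eta_i=(Y_i-\mu_A)\mathbf 1_A(X_i).$$
The variables $\xi_i$ and $\eta_i$ are centered. From $1/N=\int_0^1(1-u)^{N-1}du$ we obtain
$$T_A(Z_S)=\mu_A\Big(1-\prod_{j\in S}(1-P_A-\xi_j)\Big)+\sum_{i\in S}\eta_i\int_0^1\prod_{j\in S\setminus\{i\}}(1-uP_A-u\xi_j)\,du .$$
Expanding the products and averaging over $S$ gives $\widehat\mu_{[r]}=(-1)^{r-1}\mathbb E_A[g_A]$, where
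$$g_A=\alpha_A\prod_{j\le r}\xi_j+\beta_A\sum_{i\le r}\eta_i\prod_{j\le r,\,j\ne i}\xi_j,$$
$$\alpha_A=\frac{(s)_r}{(n)_r}\mu_A(1-P_A)^{s-r},\qquad\beta_A=\frac{(s)_r}{(n)_r}\int_0^1u^{r-1}(1-uP_A)^{s-r}du .$$
Consequently,
$$V_r=\sum_{\mathbf k,\mathbf l}\pi_{\mathbf k}\pi_{\mathbf l}\binom nr\mathbb E[g_{A_{\mathbf k}}g_{A_{\mathbf l}}].\tag{23}$$

**Step 2: the coefficients.** Call $A_{\mathbf k}$ regular if $\min_jk_j\ge k/(2d)$. By Hoeffding's inequality, the other leaves have total probability at most $de^{-k/(2d^2)}=o(1/\kappa)$. The diameters of regular leaves tend to zero. So (B) gives $P_A\sim f(x)2^{-k}$ and $\sup_A|\mu-\mu(x)|=o(p)$, uniformly over regular leaves.

For large $k$, every leaf satisfies $(1-uP_A)^{s-r}\le2e^{-b^2\lambda u}$ on $[0,1]$. Uniformly over regular leaves and $u\in[0,1]$,
$$(1-uP_A)^{s-r}=(1+o(1))e^{-\lambda u(1+o(1))}=e^{-\lambda u}+o(1)e^{-\lambda u/2}.$$
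For fixed $c>0$, both $q^re^{-c\lambda}$ and $q^r\int_0^1u^{r-1}e^{-c\lambda u}du$ are $O(\theta^r)$. Hence $\tau_r=O(p\varepsilon^r)$, and $\alpha_A=O(p\theta^r)$, $\beta_A=O(\theta^r)$ for all leaves. For regular leaves,
$$\alpha_A=q^r\mu(x)e^{-\lambda}+o(p\theta^r),\qquad\beta_A=q^r\int_0^1u^{r-1}e^{-\lambda u}du+o(\theta^r).$$

**Step 3: two leaves.** Let $A=A_{\mathbf k}$ and $A'=A_{\mathbf l}$, with primes now referring to $A'$. Put $t=2^{-\|\mathbf k-\mathbf l\|_1/2}\ge2^{-k}$. Write $\langle\xi,\xi'\rangle=n\,\mathbb E[\xi_1\xi_1']$, and similarly for the other pairs. By independence,
$$\begin{aligned}n^r\,\mathbb E[g_Ag_{A'}]={}&\alpha_A\alpha_{A'}\langle\xi,\xi'\rangle^r+r(r-1)\beta_A\beta_{A'}\langle\eta,\xi'\rangle\langle\xi,\eta'\rangle\langle\xi,\xi'\rangle^{r-2}\\&+r\big(\beta_A\alpha_{A'}\langle\eta,\xi'\rangle+\alpha_A\beta_{A'}\langle\xi,\eta'\rangle+\beta_A\beta_{A'}\langle\eta,\eta'\rangle\big)\langle\xi,\xi'\rangle^{r-1},\end{aligned}$$
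where
$$\langle\xi,\xi'\rangle=n(P_{A\cap A'}-P_AP_{A'}),\qquad\langle\eta,\xi'\rangle=n\int_{A\cap A'}(\mu-\mu_A)f,$$
$$\langle\eta,\eta'\rangle=n\int_{A\cap A'}\big(v+(\mu-\mu_A)(\mu-\mu_{A'})\big)f .$$
By (18) and (A), $\langle\xi,\xi'\rangle=O(mt)$, and the brackets involving $\eta$ or $\eta'$ are $O(pmt)$. For regular leaves with $\mathbf k-\mathbf l$ fixed, we have uniformly
$$\langle\xi,\xi'\rangle=mt+o(m),\qquad\langle\eta,\eta'\rangle=mt\,v(x)+o(pm),\qquad\langle\eta,\xi'\rangle,\ \langle\xi,\eta'\rangle=o(pm).$$
Since $\theta^{2r}m^r=\varepsilon^r\le\varepsilon$, the quantity $\binom nr\mathbb E[g_Ag_{A'}]$ is $O(p\varepsilon t)$ for all pairs. It equals $\tau_rt^r+o(p\varepsilon)$ for regular pairs with $\mathbf k-\mathbf l$ fixed.

**Step 4: summation.** Multiply (23) by $\kappa$ and group the terms according to $z=\mathbf k-\mathbf l$. By Lemma B.1, the contribution of $z$ is at most $Cp\,\varepsilon\,2^{-\|z\|_1/2}$ in absolute value. For fixed $z$, it equals $\gamma_d\tau_r2^{-r\|z\|_1/2}+o(p\varepsilon)$. Dominated convergence and Lemma C.1, applied at $2^{-r}$, conclude the proof. ∎

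### C.3 Proof of Theorem 2.3

Fix $R\ge1$. Apply Proposition C.3 to the orders $r\le R$ and Lemma C.2 to the others:
$$\Big|\kappa\sigma^2-\gamma_d\sum_{r\ge1}\ell_r\tau_r\Big|\le o(p\varepsilon)+Cp\,\varepsilon^2/R .$$
As $R$ is arbitrary, $\varepsilon\le1$ and $\kappa\sigma^2\asymp p\varepsilon$, this proves (5).

If $\varepsilon\to0$, Lemma C.2 shows that the terms with $r\ge2$ are negligible. Then (6) follows from $m\kappa=\nu f(x)$ and
$$\tau_1=m^{-1}\big[v(x)(1-e^{-\lambda})^2+\mu(x)^2\lambda^2e^{-2\lambda}\big].\qquad∎$$

## Appendix D. Proof of Theorem 2.5 and Corollary 3.1

### D.1 Proof of Theorem 2.5

Step 1 of Proposition C.3 gives
$$\mathbb E\widehat\mu=\mathbb E_A\big[\mu_A(1-(1-P_A)^s)\big].\tag{24}$$
Each side of $A$ has mean length $\mathbb E\,2^{-K_1}=(1-1/(2d))^k$.

(i) If $\mu$ is $L$-Lipschitz for the maximum norm, then (24) gives
$$|\mathbb E\widehat\mu-\mu(x)|\le Ld\Big(1-\frac1{2d}\Big)^k+(1-\underline f\,2^{-k})^s=o(\nu^{-1/2}).$$
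The first two conditions in (7) force $s2^{-k}\to\infty$. Corollary 2.4 therefore yields (8).

(ii) We use the two functions $\mu\equiv1/4$ and $\mu(u)=(1+|u_1-x_1|)/4$. Both satisfy (A). Since $\sqrt\nu(\widehat\mu-\mu(x))\ge-\sqrt\nu$, a nondegenerate Gaussian limit requires $\nu\to\infty$.

By (20), $\nu\sigma^2$ is bounded. Tightness in (8) then forces $\sqrt\nu(\mathbb E\widehat\mu-\mu(x))$ to be bounded. So the sequence in (8) is bounded in $L^2$, and its mean tends to zero.

For the constant function, the bias is $-(1-2^{-k})^s/4$. This gives the second condition in (7).

The mean of $|u_1-x_1|$ over an interval containing $x_1$ is at least a quarter of its length. For the second function, (24) thus gives
$$\mathbb E\widehat\mu-\mu(x)\ge\frac1{16}\Big(1-\frac1{2d}\Big)^k-(1-2^{-k})^s .$$
The third condition follows. ∎

### D.2 Proof of Corollary 3.1

The rebalanced law has density $f_*=p'f_1+(1-p')f_0$ and Lipschitz regression function $\mu_*=p'f_1/f_*$. Below, all functions are evaluated at $x$. By Theorem 2.5,
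$$\sqrt{\nu'}(\widehat\mu_{\rm RB}-\mu_*)\xrightarrow{d}\mathcal N\big(0,C^\star(d)\mu_*(1-\mu_*)/f_*\big).$$
Moreover, $\sqrt{\nu'}(\widehat p-p)\to0$ in probability, because $\nu'/n\le\kappa2^{-k}\to0$.

Bayes' formula gives $g_p(\mu_*)=\mu$. The map $g_p$ is a translation on the logit scale, so $g_p'(\mu_*)=\mu(1-\mu)/(\mu_*(1-\mu_*))$. By the delta method, the limit is Gaussian with variance
$$C^\star(d)\frac{\mu^2(1-\mu)^2}{f_*\mu_*(1-\mu_*)}=C^\star(d)\,\mu^2(1-\mu)^2\Big[\frac1{p'f_1}+\frac1{(1-p')f_0}\Big].$$
Substituting $f_1=\mu f/p$ and $f_0=(1-\mu)f/(1-p)$ gives the stated expression. ∎
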